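# Optimal Feature Maps for Structured Ranking: Exact Worst-Case Noise Thresholds on Long Lists

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Structured SVMs train a linear ranker through a convex program whose quality depends on a hand-designed feature map. We determine what the best feature map guarantees, and compare it with every other efficient way to train a scoring function. Our setting has binary relevance, a fixed number $p$ of relevant documents per query, sufficiently long lists, and top-heavy criteria such as MAP, NDCG and MRR. The data are arbitrary, except that some linear ranker has loss $\epsilon$ at margin $\gamma$, with the margin measured against the spread of its scores.

For every $\epsilon>0$, a structured SVM with a suitable feature map attains, up to an arbitrarily small error, the best worst-case loss of any polynomial-time algorithm that outputs a linear ranker, unless P = NP. A single linear program does so for all test criteria at once. Under the Unique Games Conjecture we also bound what arbitrary scoring functions, such as trees and neural networks, can add. They cannot reduce the worst-case fraction of queries with no relevant document in the top $M$, as $M\to\infty$. At low noise they gain no more than linear rankers gain from roughly doubling the margin. For small $\gamma$ and large $p$, explicit feature maps attain the optimal factors for linear rankers, which are about $\gamma^{-1}\ln p$ for MAP and $\gamma^{-1}\ln^2p/\ln 2$ for NDCG.

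**Keywords:** Structured learning to rank, feature map design, hardness of approximation.

## 1. INTRODUCTION

Mean average precision (MAP), normalized discounted cumulative gain (NDCG) and mean reciprocal rank (MRR) are piecewise constant in the document scores, so rankers are trained on substitutes for them. One approach keeps the scores linear and minimizes a convex upper bound, the structured SVM [2, 3, 4, 5]. Another gives up convexity or linearity, as in LambdaRank [6] and McRank [7].

Chakrabarti, Khanna, Sawant and Bhattacharyya [1] extended the first approach to NDCG and MRR and made three observations:

- With the usual feature map, training for MAP or NDCG barely moves away from $w=0$. They conjectured a mismatch between map and loss.
- The best training criterion is often different from the test criterion.
- Structured SVMs nevertheless compete well with boosted trees.

They left the design of loss-specific feature maps as their main open problem. Behind it lies a larger question: once the feature map is right, does the convex approach lose anything to other efficient methods? We answer this in the worst case, for long lists.

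### 1.1 Existing algorithms and bounds

**Ranking surrogates.** Weighted pairwise and listwise hinge losses have been developed for top-heavy criteria [8, 9, 10]. Their guarantees typically assume separable data or refer to the *surrogate* loss of a comparator. We refer to the comparator's ranking loss at a margin.

**Classification.** Ben-David *et al.* [11] show that the hinge loss turns margin error $\epsilon$ into error $(1+1/\gamma)\epsilon$, and that no convex loss improves this by more than a factor of two. They also consider margins relative to the range of the predictor, as we do. Their lower bound covers only convex loss minimization. Diakonikolas *et al.* [12] give running-time bounds for proper learning with Euclidean margins.

**Optimal relaxations.** Under the Unique Games Conjecture, a semidefinite program is optimal for every finite constraint satisfaction problem [13], and a linear program is optimal for metric labeling [14]. These relaxations track the distribution of each variable, whereas an SVM tracks only one score per document. The closest result to ours is Svensson's hardness theorem for vertex deletion in digraphs [15]. Read as a statement about ranking, it essentially gives our Theorem 3.8(b) for $p=1$ and integer $1/\gamma$.

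Our reduction for linear rankers uses the subspace encoding of label cover from [17, 18]. Our reduction for arbitrary scores uses the subcube test of [15, 16] and decodes level sets of an ordering as in [22].

### 1.2 Our contributions

Our first contribution is an exact threshold $\Gamma(\epsilon)$ for every pair of top-heavy benchmark and test criteria. On long lists, it is approached by a structured SVM (Section 3.2) and by a linear program that does not depend on the test criterion (Section 3.1). Improving on it with a linear ranker is NP-hard (Theorem 3.5).

Our second contribution concerns arbitrary scoring functions and assumes the Unique Games Conjecture. The optimal fraction of queries with no good document in the top $M$ tends to $\min\{1,\epsilon/\epsilon^*\}$ for an explicit *breakdown point* $\epsilon^*$. The same linear program attains it (Theorem 3.8). For every criterion, the low-noise approximation factor of nonlinear scoring at margin $\gamma<1/3$ is at least that of linear scoring at margin $2\gamma/(1-\gamma)$ (Theorem 3.9). The new step is that a random offset shared within a query turns equal *means* into equal *distributions* at vanishing cost.

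Our third contribution is to evaluate these quantities for the standard criteria and give explicit feature maps (Section 4). We also prove a worst-case form of the mismatch conjecture: with the usual feature map, a vanishing fraction of noisy queries can ruin almost all the others.

The lower bounds have three limits. They need $N$, the number of bad documents per query, to be a large constant. They do not cover rerankers that compare documents jointly. They use margins relative to score spread, and are not claimed for Euclidean margins.

## 2. BACKGROUND

### 2.1 Ranking evaluation criteria

A query has $p$ good and $N$ bad documents, with $n=p+N$. Let $z\in\{0,1\}^n$ indicate the good ones. The feature vectors of query $q$ are the rows of a rational matrix $X_q$. A *data set* is a finite list of queries with rational weights summing to one. A *scoring function* is any real function of a feature vector. A *linear ranker* $w$ gives the scores $X_qw$.

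For a ranking $y$, let $b_i$ count the bad documents above the $i$th good one. A *criterion* is a nondecreasing function $\Delta$ of sorted vectors $b\in\{0,1,\dots,\infty\}^p$, with $\Delta(0,\dots,0)=0$ and $\Delta(\infty,\dots,\infty)=1$. We require it to be *top-heavy*:
$$\omega(M)=\sup_b\,[\Delta(b)-\Delta(b\wedge M)]\to0\quad\text{as }M\to\infty,$$
where $b\wedge M$ caps each entry at $M$.

The standard losses have the form $\Delta(b)=\sum_i\ell_i(b_i)$:

- **MAP:** $\ell_i(b)=\frac1p\cdot\frac b{i+b}$.
- **NDCG:** $\ell_i(b)=(D(i)-D(i+b))/Z$, where $D(r)=1/\log_2(1+r)$ and $Z=\sum_{i\le p}D(i)$.
- **MRR:** $\ell_1(b)=b/(1+b)$, and $\ell_i=0$ for $i>1$.

This is the now customary discount, which differs slightly from the one in [1]. Versions clipped at a fixed rank are also criteria. AUC is not top-heavy. We assume that criteria can be evaluated to any precision in polynomial time, and suppress the arbitrarily small rounding error.

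A good–bad pair $(g,b)$ is *inverted* in a score vector $s$ if $s_b\ge s_g$, so ties count as errors. To obtain $\Delta(s)$, count the inverted pairs at each good document, sort the counts, and apply $\Delta$. Adding inverted pairs cannot decrease the result.

### 2.2 The benchmark and the threshold

Fix a *test* criterion $\Delta$, a *benchmark* criterion $\Lambda$, and a rational $\gamma\in(0,1)$. The two criteria may coincide. We write $\omega$ for the larger of their two moduli. "Loss" always means average $\Delta$-loss.

A pair is *violated* if $s_g-s_b<\gamma$. Define $\Lambda_\gamma(s)$ by counting violated pairs in place of inverted ones. With $\operatorname{sp}(s)=\max_is_i-\min_is_i$, put
$$\operatorname{cost}(s)=\begin{cases}\Lambda_\gamma(s)&\operatorname{sp}(s)\le1,\\ \operatorname{sp}(s)&\operatorname{sp}(s)>1,\end{cases}\qquad \mathrm{OPT}=\inf_w\ \mathbb E_q\operatorname{cost}(X_qw).$$
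Thus the comparator may exceed unit spread, at a linear charge. If every query has Euclidean diameter at most one, OPT is at most the usual margin loss of the best unit vector. Our upper bounds therefore apply to Euclidean margins too.

A *confusion* is a finitely supported random vector $S\in[0,1]^{p+N}$, for any $N\ge1$. Define
$$\text{damage}=\Delta(\mathbb ES),\qquad \text{price}=\mathbb E\,\Lambda^\infty_\gamma(S).$$
Here $\Lambda^\infty_\gamma$ is $\Lambda_\gamma$ evaluated after appending infinitely many bad documents of score 0. A confusion of low price and high damage is one whose outcomes rank well but whose mean ranks badly.

The appended documents affect only good documents with $S_g<\gamma$, which already have $N$ violated pairs. Hence
$$\Lambda_\gamma\le\Lambda_\gamma^\infty\le\Lambda_\gamma+\omega(N).\tag{1}$$

Let $\Gamma(\epsilon)$ be the supremum of average damage over finite weighted families of confusions with average price at most $\epsilon$. The constant confusion $S=z$ has price zero. So $\Gamma$ is defined on $[0,\infty)$, and it is nondecreasing, concave, and continuous for $\epsilon>0$.

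Let $\rho(\gamma)\in[0,\infty]$ be the least factor such that damage $\le\rho\cdot$ price for all confusions. Equivalently, $\rho(\gamma)=\lim_{\epsilon\to0}\Gamma(\epsilon)/\epsilon$.

### 2.3 Structured ranking basics

As in [1], a feature map may depend on the training labels, and prediction sorts by $Xw$. We use maps $\phi(X,y)=X^\top c(y)$, where $c(y)\in\mathbb R^n$ vanishes on ideal rankings. The structured SVM is
$$\min_{w,\xi}\ \tfrac12\|w\|^2+C\,\mathbb E_q\xi_q\quad\text{s.t.}\quad \xi_q\ge\Delta(y)+\langle c(y),X_qw\rangle\quad\forall q,y.\tag{2}$$

## 3. ALGORITHMS AND ANALYSIS

### 3.1 New algorithm SVMenv

Call a vector *three-level* if its good coordinates lie in $\{0,\gamma,1\}$ and its bad coordinates lie in $\{0,1-\gamma,1\}$.

**Fact 3.1.** *Every $s\in[0,1]^n$ is the mean of a random three-level $S$ that always satisfies $\Lambda_\gamma(S)\le\Lambda_\gamma(s)$ and $\Lambda^\infty_\gamma(S)\le\Lambda^\infty_\gamma(s)$.*

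*Proof.* Put $t=s-\gamma z$ and use the breakpoints $-\gamma<0<1-\gamma<1$. Draw a single uniform $U\in(0,1)$. A coordinate between consecutive breakpoints $a<a'$ is rounded up if $U\le(t_i-a)/(a'-a)$, and down otherwise. This rounding is unbiased and nondecreasing, and it fixes the breakpoints. It therefore preserves every inequality $t_g\ge t_b$ and $t_g\ge0$. Add back $\gamma z$. □

Define the convex function
$$H(s)=\min\Big\{\sum_S\nu_S\Lambda_\gamma(S):\ \nu\ge0,\ \ \sum_S\nu_S\ge1,\ \ \sum_S\nu_SS\in s+\mathbb R\mathbf 1\Big\},$$
where $S$ ranges over three-level vectors. Algorithm SVMenv returns a minimizer $\hat w$ of $\mathbb E_qH(X_qw)$. It uses neither $\Delta$ nor $\epsilon$.

**Fact 3.2.** *SVMenv runs in time polynomial in the size of the data set, including $n$. It satisfies $\mathbb E_qH(X_q\hat w)\le\mathrm{OPT}$, and its loss is at most $\Gamma(\mathrm{OPT}+\omega(N))$.*

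*Proof.* On three-level vectors, $\Lambda_\gamma$ depends only on how many good and bad documents occupy each level. There are $O(n^4)$ such profiles. For each profile, introduce a mass variable and a nonnegative document-by-level matrix. Require each row sum to equal the mass. Require the column sums over good documents, and those over bad documents, to equal the mass times the prescribed counts. Transportation polytopes are integral, so this describes $H$ exactly by a linear program of polynomial size.

If $\operatorname{sp}(s)\le1$, shift $s$ into the cube and apply Fact 3.1 to get $H(s)\le\Lambda_\gamma(s)$. If $\operatorname{sp}(s)=\sigma>1$, do the same for $s/\sigma$ and multiply the masses by $\sigma$, which gives $H(s)\le\sigma$. Thus $H\le\operatorname{cost}$.

Finally, normalize the optimal $\nu$ for $s=X_q\hat w$ to a probability law. Its mean is ordered exactly as $s$ is. By (1), it is a confusion with damage $\Delta(s)$ and price at most $H(s)+\omega(N)$. Average over $q$. □

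We will also need a normal form for confusions. Let $I$ be the set of pairs inverted in $\mathbb ES$. By Fact 3.1, we can make $S$ three-level without changing its mean or raising its price. Mixing in $\mathbf 1-z$ with small probability makes every inversion in $I$ strict. We can then perturb the probabilities to be rational.

We call the result a *strict* confusion with pair set $I$. The increase in price is arbitrarily small. Any score vector that inverts all of $I$ has $\Delta$-value at least the original damage.

### 3.2 Feature map design

**Fact 3.3.** *Suppose $\Gamma(t)\le rt+\theta$ for all $t\ge0$, where $r,\theta\ge0$. Put $\theta'=\theta+r\,\omega(N)$. There is a feature map such that*
$$\langle c(y),s\rangle\ge0\ \text{ whenever } y \text{ sorts } s,\qquad \Delta(y)+\langle c(y),s\rangle\le r\operatorname{cost}(s)+\theta'\ \text{ for all } y,s.\tag{3}$$
*For any map satisfying (3) and any $w^*$, the solution of (2) has loss at most*
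$$r\,\mathbb E_q\operatorname{cost}(X_qw^*)+\theta'+\|w^*\|^2/(2C).$$

*Proof.* If $\Delta(y)\le\theta'$, take $c(y)=0$. Otherwise, write $y(k)$ for the document at rank $k$. Minimize $r\,\mathbb E\Lambda_\gamma(S)$ over laws on three-level vectors, subject to $\mathbb ES_{y(k)}\ge\mathbb ES_{y(k+1)}$ for all $k$. This linear program is feasible, by $S=0$. Every feasible law has damage at least $\Delta(y)$, so by (1) the minimum is at least $\Delta(y)-\theta'$.

Duality gives multipliers $a_k\ge0$ such that $c(y)=\sum_ka_k(e_{y(k)}-e_{y(k+1)})$ satisfies
$$\Delta(y)+\langle c(y),S\rangle\le r\Lambda_\gamma(S)+\theta'$$
for every three-level $S$. The first part of (3) follows from the form of $c(y)$. Fact 3.1 and shift invariance give the second part when $\operatorname{sp}(s)\le1$. If $\operatorname{sp}(s)=\sigma>1$, apply that case to $s/\sigma$:
$$\Delta(y)+\langle c(y),s\rangle\le\Delta(y)+\sigma\,(r+\theta'-\Delta(y))\le r\sigma+\theta'.\tag{4}$$

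In (2), the constraint for the sorted order, with ties broken against good documents, gives $\xi_q\ge\Delta(X_qw)$. Comparing the optimal objective with its value at $w^*$ finishes the proof. □

Choose a supporting line of $\Gamma$ at $\epsilon>0$. If $\mathrm{OPT}\le\epsilon$, the guarantee of (2) then tends to $\Gamma(\epsilon)$ as $N$ and $C$ grow.

The lower bound on $\xi_q$ used only the constraint for the sorted order. A cutting plane method can therefore replace loss-augmented inference by sorting, and keep the guarantee up to its stopping tolerance.

### 3.3 Review of hardness tools

**Smooth Label Cover** ([17]; see [18, Theorem 2.1]). An instance is a regular graph with a map $\pi_{e,v}:[R]\to[R']$ at each end $v$ of each edge $e$. A labeling satisfies an edge if the labels of its ends have the same image. For all $\zeta,\chi>0$ there are $R,R'$ for which it is NP-hard to distinguish two cases:

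- YES: some labeling satisfies all edges.
- NO: every labeling satisfies less than a $\zeta$ fraction.

The instances have two further properties. For each $v$ and $i\ne i'$, at most a $\chi$ fraction of the edges at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$. Any $\eta$ fraction of the vertices spans at least an $\eta^2/2$ fraction of the edges.

**Unique Games** [19]. An instance is a bipartite graph with a permutation of $[R]$ on each edge. A labeling satisfies an edge if its permutation matches the two labels. In the YES case some labeling satisfies a $1-\zeta$ fraction of the edges. In the NO case none satisfies more than a $\zeta$ fraction.

A problem is *UG-hard* if, for some $\zeta>0$ and every fixed $R$, this gap problem reduces to it in polynomial time. Under the Unique Games Conjecture, UG-hard problems are NP-hard. A recent preprint [20] announces a proof of the conjecture. Our statements do not depend on it.

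**Mossel's bound** ([21, Theorem 1.14 and Proposition 1.15], in qualitative form). Let $(A,B)$ be finitely valued with maximal correlation below one, and let $\delta>0$. There are $\kappa_0,\tau\in(0,1)$ and an integer $d_0$ with the following property, for every $R$. If $g,h$ are $[0,1]$-valued, have means at least $\delta$, and satisfy $\min\{\mathrm{Inf}_i^{\le d_0}g,\mathrm{Inf}_i^{\le d_0}h\}\le\tau$ for all $i$, then
$$\mathbb E\,g(A_1,\dots,A_R)\,h(B_1,\dots,B_R)>\kappa_0,$$
where the $(A_i,B_i)$ are independent copies of $(A,B)$.

Here $\mathrm{Inf}^{\le d_0}_i h$ is the squared norm of the Efron–Stein components of $h$ that involve $i$ and have degree at most $d_0$. It is convex in $h$, and its square root is a seminorm bounded by $\|h\|_2$. For $[0,1]$-valued $h$, these influences sum to at most $d_0$.

### 3.4 Optimality among linear rankers

Given a Smooth Label Cover instance, let $W$ be the space of families $w=(w_v)$, $w_v\in\mathbb R^R$, such that
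$$\sum_{i:\pi_{e,u}(i)=j}w_u(i)=\sum_{i:\pi_{e,v}(i)=j}w_v(i)\qquad\text{for every edge } e=uv\text{ and every }j.$$
Call $v$ *peaked* if $\|w_v\|_\infty>\tau\|w_v\|_1$.

**Fact 3.4.** *Let $\tau,\eta\in(0,1)$, $\chi=\tau\eta^2/16$ and $\zeta=\tau^2\eta^2/8$. In a NO instance, every $w\in W$ has less than an $\eta$ fraction of peaked vertices.*

*Proof.* Suppose otherwise. For peaked $u$, let $i_u$ maximize $|w_u(i)|$. Call an edge *spoiled at $u$* if the other labels with the same image as $i_u$ carry absolute mass above $\frac\tau2\|w_u\|_1$. By smoothness and Markov's inequality, at most a $2\chi/\tau$ fraction of the edges at $u$ are spoiled there. By regularity, at most a $4\chi/\tau=\eta^2/4$ fraction of all edges are spoiled. So at least an $\eta^2/4$ fraction have two peaked ends and are unspoiled.

Take such an edge, with $\|w_u\|_1\ge\|w_v\|_1$, and put $j=\pi_{e,u}(i_u)$. The common value of the two sums has magnitude at least $\frac\tau2\|w_u\|_1$. Hence at least a $\tau/2$ share of the absolute mass of $w_v$ maps to $j$.

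Label each peaked vertex independently, with probabilities proportional to $|w_v(i)|$. The edge is satisfied with probability at least $\tau^2/2$. The expected satisfied fraction is at least $\zeta$, a contradiction. □

**Theorem 3.5.** *Fix $p,\Lambda,\Delta,\gamma$ and $\epsilon,\eta>0$. For all sufficiently large $N$:*

*(a) SVMenv has loss at most $\Gamma(\epsilon)+\eta$ on every data set with $\mathrm{OPT}\le\epsilon$.*

*(b) It is NP-hard to distinguish data sets with $\mathrm{OPT}\le\epsilon$ from those on which every linear ranker has loss at least $\Gamma(\epsilon)-\eta$.*

*Proof.* Part (a) follows from Fact 3.2 and continuity of $\Gamma$. We prove (b) with $4\eta$ in place of $\eta$.

*Preparation.* Choose a finite family of strict confusions, with rational weights, whose average price is below $\epsilon$ and whose original damages average at least $\Gamma(\epsilon)-\eta$. Pad them with bad documents of score 0 to a common length $n_0$.

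Add to each confusion a *marked* outcome $S=z$ with small rational probability $\beta$. This does not raise the price. For small $\beta$ there is $g_0\in(0,1]$ such that each mean $m$ satisfies $m_b-m_g\ge g_0$ on its pair set $I$. Also $m_g\in[\beta,1]$ for every good $g$.

Put $a_0=(1-\gamma)\beta/4$. Choose $\tau$ with $2\tau^{1/3}<a_0g_0$ and $(n_0+1)\tau^{1/3}\le\eta$. Choose $M$ with $\Delta(M,\dots,M)\ge1-\eta$. Take a Smooth Label Cover instance with the parameters of Fact 3.4.

*The data set.* Pick a uniform vertex $v$, a confusion from the family, and independent outcomes $F_1,\dots,F_R$ of that confusion. The query contains:

- $n_0$ *core* documents, with score vector $\sum_iw_v(i)F_i$;
- for each $A\subseteq[R]$, $M$ bad *filler* documents, with score $(1-\gamma)\sum_{i\in A,\ F_i\text{ marked}}w_v(i)$;
- enough bad documents of score 0 to bring the number of bad documents to $N$.

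These scores are linear forms on $W$. Their coordinates in a rational basis of $W$ are the feature vectors. There are constantly many queries per vertex.

*YES case.* Let $w_v$ be the unit vector of the label $i$ of $v$ in a satisfying labeling. Then $w\in W$, all scores lie in $[0,1]$, and the core scores equal $F_i$. If $F_i$ is unmarked, all other documents score 0, so the cost is at most $\Lambda_\gamma^\infty(F_i)$. If $F_i$ is marked, good documents score 1 and bad ones at most $1-\gamma$, so the cost is zero. Hence $\mathrm{OPT}\le\epsilon$.

*NO case.* Fix $w\in W$, a vertex $v$ that is not peaked, and a confusion with mean $m$. If $w_v=0$, all pairs are inverted. Otherwise scale so that $\|w_v\|_1=1$, which gives $\|w_v\|_2^2\le\tau$. Put $a=\sum_iw_v(i)$.

The core scores have mean $am$. The fillers for $A=\{i:w_v(i)>0\}$ have a common score with mean
$$(1-\gamma)\beta(1+a)/2=2a_0(1+a).$$
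Each of these $n_0+1$ scores has variance at most $\tau$. By Chebyshev's inequality, all are within $\tau^{1/3}$ of their means with probability at least $1-\eta$. On that event there are two cases.

- If $a\ge a_0$, every pair in $I$ has mean gap at least $a_0g_0$ and is inverted.
- If $a<a_0$, then $2a_0(1+a)-am_g\ge a_0$ for every good $g$. For $a\ge0$ this uses $m_g\le1$, and for $a<0$ it uses $m_g\ge\beta\ge2a_0$. So $M$ fillers precede all good documents.

In both cases the query's loss is at least the original damage minus $\eta$. By Fact 3.4, the average loss is at least $\Gamma(\epsilon)-4\eta$. □

### 3.5 A reduction for arbitrary scoring functions

A nonlinear scorer may exploit the whole distribution of a document's score. The next fact lets us hide everything about that distribution except its mean.

**Fact 3.6.** *Let $Y$ be an integer random variable with finite support and mean zero. Let $T$ be the sum of two uniform variables on $\{0,\dots,L-1\}$, all three independent. The total variation distance between $T+Y$ and $T$ is $O(L^{-2})$.*

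*Proof.* The Laurent polynomial $\mathbb Et^Y-1$ and its derivative vanish at $t=1$. So it equals $(1-t)^2G(t)$ for a Laurent polynomial $G$. The difference of the two laws has generating function $G(t)(1-t^L)^2/L^2$, whose coefficients have absolute sum $O(L^{-2})$. □

The exponent matters. Repairing the discrepancy will incur spread $O(L)$, so the expected cost of the repair is $O(1/L)$.

A *template* consists of finitely many *pools* $P$ with rational *levels* $m_P$, and finitely many query *types* with rational weights. Each type has:

- $p$ good slots, or one good slot whose document is listed $p$ times;
- finitely many bad slots, at least one of which is designated a *cloud*;
- a pool $P(j)$ for each slot $j$;
- a random vector $S$ of slot scores in $[0,1]$, with finite rational support and rational probabilities, such that $\mathbb ES_j-m_{P(j)}$ is the same for all its slots.

Slots that are not clouds are *ordinary*. The *cost* of the template is the average of $\Lambda_\gamma(S)$, with each cloud counted as infinitely many documents.

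**Fact 3.7.** *Fix a template, $\delta>0$ and $M$. For all sufficiently large $N$, there is a polynomial-time reduction from Unique Games, with some $\zeta>0$, to data sets. Each query is generated from a left vertex $u$ and an independently chosen type. In the YES case, OPT is at most the cost of the template plus $\delta$.*

*In the NO case, fix any scoring function. For all but a $\delta$ fraction of $u$, there are laws $\mathcal F_P$ and thresholds $t_P$ such that, conditionally on $u$ and on any type:*

*(i) each ordinary slot in pool $P$ has score law $\mathcal F_P$, and exceeds $t_P$ with probability at most $\delta$;*

*(ii) each cloud in pool $P$ contains $M$ documents scoring at least $t_P$, with probability at least $1-\delta$.*

*Proof. Equal marginals.* For each type put
$$Y_j=(S_j-m_{P(j)})-(S_1-m_{P(1)}).$$
These variables have mean zero and lie in $Q^{-1}\mathbb Z$ for a common integer $Q$. Let $\mu$ be the law of $T/Q$, with $T$ as in Fact 3.6, and let $\Omega$ be its support.

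Apply a maximal coupling to each $T/Q+Y_j$. We obtain variables $T_j$, each with law exactly $\mu$, such that $T_j=T/Q+Y_j$ for all $j$ except with probability $O(L^{-2})$. When these equalities hold, $(T_j+m_{P(j)})_j$ is a translate of $S$.

*The data set.* Documents are triples $(v,P,x)$, where $v$ is a right vertex and $x\in\Omega^R$. Each has its own unit feature vector. For an edge $e=uv$, write $x^e$ for $x$ with its coordinates carried from labels of $u$ to labels of $v$.

Pick $u$ as the left end of a random edge, and pick a type. Draw $R$ independent copies of $(T_j)_j$, giving a string $x_j\in\Omega^R$ for each slot. Draw $E\subseteq[R]$ by including each coordinate independently with probability $L^{-2}$.

An ordinary slot $j$ yields the document $(v,P(j),x_j^e)$ for a fresh random edge $e=uv$. A cloud yields many documents in the same way, except that for each one we first resample the coordinates of $x_j$ in $E$ from $\mu$. Cloud sizes are as equal as possible, subject to having $N$ bad documents in total. For fixed parameters there are polynomially many possible queries.

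*YES case.* Let $\ell$ be the promised labeling. Give $(v,P,x)$ the weight $x_{\ell(v)}+m_P$. Suppose that all sampled edges are satisfied, that $\ell(u)\notin E$, and that the coupling succeeds in coordinate $\ell(u)$. Then the query's scores are a translate of $S$, with cloud scores repeated. This fails with probability at most $O(L^{-2})+n\zeta$, and the cost is always $O(L)$. The excess over the template's cost is thus $O(1/L+Ln\zeta)$.

*NO case.* Fix a scoring function $f$. For given $u$, let $\mathcal F_P$ be the law of $f(v,P,x^e)$, where $x\sim\mu^R$ and $e=uv$ is a random edge. Let $t_P$ be the largest number with $\mathcal F_P[t_P,\infty)\ge\delta$. This gives (i). Put
$$h_{u,P}(x)=\Pr_{e=uv}[f(v,P,x^e)\ge t_P],$$
which has mean at least $\delta$.

Let $B\sim\mu$, and let $A$ equal $B$ except that it is erased with probability $L^{-2}$. Their maximal correlation is $\sqrt{1-L^{-2}}$. Take $\kappa_0,\tau,d_0$ from Mossel's bound with parameter $\delta/2$. Call $u$ *flat* if $\mathrm{Inf}_i^{\le d_0}h_{u,P}\le\tau$ for all $i$ and $P$.

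Let $u$ be flat. Let $g$ indicate those partly erased strings given which $h_{u,P}$ has conditional mean at most $\kappa_0$. Then $\mathbb E[gh_{u,P}]\le\kappa_0$, so Mossel's bound forces $\mathbb Eg<\delta/2$. Given any other partly erased string, the documents of the cloud independently reach $t_P$ with probability above $\kappa_0$. This gives (ii) once $N$ is large.

It remains to show that most $u$ are flat. Suppose more than a $\delta$ fraction are not. Label each such $u$ by a coordinate of influence above $\tau$ in some $h_{u,P}$. By convexity, on at least a $\tau/2$ fraction of its edges $uv$, the matching coordinate has influence at least $\tau/2$ in a level set $\{x:f(v,P,x)\ge t\}$.

For fixed $v$ and $P$, these level sets are nested. Group them by measure into intervals of length $\tau/8$, and choose one representative from each group. There are at most $9/\tau$ representatives. Each level set is within $L_2$ distance $\sqrt{\tau/8}$ of its representative, so the matching coordinate has influence at least $\tau/8$ in that representative.

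With $K$ pools, at most $72Kd_0/\tau^2$ coordinates have such influence in some representative at $v$. Label $v$ by a random one of them. In expectation this satisfies at least a $\delta\tau^3/(144Kd_0)$ fraction of the edges, which is a contradiction for small $\zeta$.

Choosing first $L$, then $N$, and finally $\zeta$ meets all requirements. None of these choices depends on $R$. □

### 3.6 The breakdown point

A query is *lost at depth $M$* if $M$ bad documents score at least as high as every good one.

For $0\le j\le p$, let $\lambda_j=\Lambda(0,\dots,0,\infty,\dots,\infty)$, with $j$ infinite entries. Put $\alpha_j=j/p$ for $j<p$, and $\alpha_p=1+\gamma$. Define
$$\epsilon^*=\min\{\mathbb E\lambda_J:\ J\text{ a random element of }\{0,\dots,p\},\ \ \mathbb E\alpha_J\ge\gamma\}.\tag{5}$$

**Theorem 3.8.** *Fix $p,\Lambda,\gamma$ and $\epsilon,\eta>0$. Let $\psi=\min\{1,\epsilon/\epsilon^*\}$, with $\psi=1$ if $\epsilon^*=0$.*

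*(a) For all sufficiently large $M$ and every $N$, SVMenv loses at most a $\psi+\eta$ fraction of the queries at depth $M$ whenever $\mathrm{OPT}\le\epsilon$.*

*(b) For every $M$ and all sufficiently large $N$, it is UG-hard to distinguish data sets with $\mathrm{OPT}\le\epsilon$ from those on which every scoring function loses at least a $\psi-\eta$ fraction at depth $M$.*

*Proof.* (a) Assume $\epsilon^*>0$, since otherwise there is nothing to prove. Let $s$ be lost at depth $M$, and fix $M$ bad documents witnessing this. Let $S$ follow the normalized optimal law in the definition of $H(s)$.

Put $k=\lceil\sqrt M\rceil$, and let $t$ be the $k$th largest $S$-score among the witnesses. Their average score is at most $t+M^{-1/2}$. Let $J$ count the good documents with $S_g<t+\gamma$. Each has at least $k$ violated pairs, so $\Lambda_\gamma(S)\ge\lambda_J-\omega(k)$.

We claim that the average good score is at least $t+\gamma-\alpha_J$. For $J=p$ this bound is $t-1\le0$. For $J<p$ we have $t+\gamma\le1$, and the average is at least $(1-J/p)(t+\gamma)\ge t+\gamma-J/p$.

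In $\mathbb ES$, the witnesses score at least as high as the good documents. Taking expectations therefore gives $\mathbb E\alpha_J\ge\gamma-M^{-1/2}$. Replacing $J$ by $p$ with probability $M^{-1/2}$ makes it feasible in (5). Hence
$$H(s)\ge\epsilon^*-M^{-1/2}-\omega(k).$$
Fact 3.2 and Markov's inequality finish the proof.

(b) Since $\alpha_0=\lambda_0=0$, the minimum in (5) is attained with $\mathbb E\alpha_J=\gamma$. We may take rational probabilities, because the constraints are rational.

Build a type with $p$ good slots and one cloud, all in one pool. If $J<p$, give a uniformly random set of $J$ good slots score 0, the other good slots score 1, and the cloud score $1-\gamma$. If $J=p$, give all good slots score 0 and the cloud score 1. Each good slot's mean exceeds the cloud's by $\gamma-\mathbb E\alpha_J=0$, so the type is valid. Its cost is $\epsilon^*$.

Give this type a rational weight $\psi'$ slightly below $\psi$. Give the remaining weight to a type of cost zero, with a good slot of score 1 and a cloud of score 0, in new pools of levels 1 and 0. Apply Fact 3.7.

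In the YES case, $\mathrm{OPT}\le\psi'\epsilon^*+\delta\le\epsilon$ for small $\delta$. In the NO case, (i) and (ii) show that a query of the first type is lost with probability at least $1-(p+2)\delta$. □

### 3.7 Nonlinear scoring at low noise

**Theorem 3.9.** *Fix $p,\Lambda,\Delta$ and $\gamma<1/3$, and put $\gamma'=2\gamma/(1-\gamma)$. For every $0\le r<\rho(\gamma')$ there is $\epsilon>0$ such that the following holds for all sufficiently large $N$. It is UG-hard to distinguish data sets with $\mathrm{OPT}\le\epsilon$ at margin $\gamma$ from those on which every scoring function has loss above $r\epsilon$.*

*Proof.* Take a strict confusion $S$ at margin $\gamma'$, with pair set $I$, price $\epsilon_0$, and original damage $\Delta_0>r\epsilon_0$. Append a cloud of score 0 and put
$$\tilde S=(1-\gamma)S+\gamma(\mathbf 1-z).$$
Then $\tilde S$ lies in the unit cube, and $\tilde S_g-\tilde S_b=(1-\gamma)(S_g-S_b)-\gamma$. So a pair is violated in $\tilde S$ at margin $\gamma$ exactly when it is violated in $S$ at margin $\gamma'$. Moreover, $m=\mathbb E\tilde S$ satisfies $m_b-m_g\ge\gamma$ on $I$.

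Let $\tilde S$ be the *main* type, with each slot $j$ in its own pool of level $m_j$. For each $(g,b)\in I$, add a *guard* type. It has one good slot in pool $b$ with constant score $m_b$, and one cloud in pool $g$ with constant score $m_g$. Guards have cost zero. Weight all $|I|+1$ types equally.

Apply Fact 3.7, with $M$ such that $\Delta(M,\dots,M)\ge1-\delta$. In the YES case,
$$\mathrm{OPT}\le\epsilon:=\epsilon_0/(|I|+1)+\delta.$$

In the NO case, fix $u$ satisfying (i) and (ii), and put $\pi_{gb}=\mathcal F_b(-\infty,t_g]$. The guard for $(g,b)$ has expected loss at least $\pi_{gb}-2\delta$. In the main type, that pair fails to be inverted with probability at most $\pi_{gb}+\delta$. So the main type has expected loss at least $\Delta_0-\sum_I(\pi_{gb}+\delta)$.

When we sum over types, the terms $\pi_{gb}$ cancel. The overall loss is at least
$$(1-\delta)\,\frac{\Delta_0-3|I|\delta}{|I|+1},$$
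which exceeds $r\epsilon$ for small $\delta$. □

## 4. THE STANDARD CRITERIA

### 4.1 Breakdown points

For MAP we have $\lambda_j=j/p$. For NDCG we have $\lambda_j=\sum_{i>p-j}D(i)/Z\ge jD(p)/Z$. In both cases, under the conditions listed below, (5) equals $\gamma\min_{j\ge1}\lambda_j/\alpha_j$. For MRR, $\lambda_{p-1}=0$. For NDCG clipped at rank $k<p$, $\lambda_{p-k}=0$. This gives:

| Benchmark | $\epsilon^*$ | Condition |
|---|---|---|
| MAP | $\gamma/(1+\gamma)$ | none |
| NDCG, unclipped | $\gamma\min\{pD(p)/Z,\ 1/(1+\gamma)\}$ | $\gamma\le1/p$ |
| MRR | $0$ | $\gamma\le1-1/p$ |
| NDCG clipped at $k$ | $0$ | $\gamma\le1-k/p$ |

Consider two good documents per query and margin $1/2$. Even if a linear ranker has almost perfect MRR, it is UG-hard on long lists to find any scoring function whose MRR exceeds a fixed positive constant. A benchmark with almost perfect MAP or unclipped NDCG does yield a guarantee. This agrees with the experiments in [1], where MRR and clipped NDCG were poor training criteria even for themselves.

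### 4.2 Explicit feature maps

Let $\Delta=\sum_i\ell_i(b_i)$, with each $\ell_i$ concave, nondecreasing and zero at 0. Suppose $\Lambda(b)\ge\sum_i\ell^*(b_i)$. For a MAP or NDCG benchmark we take $\ell^*$ to be its last term $\ell_p$.

Given $y$, number the good documents $g_1,\dots,g_p$ from the top, and let $B_i$ be the set of bad documents above $g_i$. Choose nonempty sets $G_i\subseteq\{i,\dots,p\}$ and define
$$\phi(X,y)=\frac1\gamma\sum_{i:b_i>0}\ell_i(b_i)\Big(\frac1{b_i}\sum_{b\in B_i}x_b-\frac1{|G_i|}\sum_{j\in G_i}x_{g_j}\Big).\tag{6}$$
This is a weighted pairwise map in the spirit of [8], and averaging over good documents also appears in [10]. The point here is that the loss incurred by a high good document is shared among the good documents below it.

**Fact 4.1.** *Put*
$$\kappa=\max_j\ \sup_{b\ge1}\ \frac1{\ell^*(b)}\sum_{i:\,j\in G_i}\frac{\ell_i(b)}{|G_i|}.$$
*For every $N$, the map (6) satisfies (3) with $r=(1+1/\gamma)\kappa$ and $\theta'=0$. In particular, $\rho(\gamma)\le(1+1/\gamma)\kappa$.*

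*Proof.* Every pair used in (6) has its bad document first in $y$. This gives the first part of (3). Next,
$$\Delta(y)+\langle c(y),s\rangle=\sum_{i:b_i>0}\frac{\ell_i(b_i)}{b_i|G_i|}\sum_{j\in G_i}\sum_{b\in B_i}\Big(1-\frac{s_{g_j}-s_b}\gamma\Big).$$
Suppose $\operatorname{sp}(s)\le1$. Each bracket is at most $1+1/\gamma$, and is nonpositive unless its pair is violated. If $g_j$ has $\beta_j$ violated pairs, at most $\min(b_i,\beta_j)$ of them involve $B_i$. Concavity and monotonicity give $\ell_i(b_i)\min(b_i,\beta_j)/b_i\le\ell_i(\beta_j)$. The sum is therefore at most
$$(1+1/\gamma)\,\kappa\sum_j\ell^*(\beta_j)\le r\Lambda_\gamma(s).$$
Larger spreads follow as in (4). For the last claim, take expectations over a confusion, with $y$ the order of its mean and ties broken against good documents. □

**Fact 4.2.** *For fixed $\gamma<1/2$, the following bounds hold, with $o(1)$ referring to $p\to\infty$. Maps of the form (6) achieve the upper bounds.*

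| Benchmark | Test | Lower bound on $\rho(\gamma)$ | Upper bound on $\rho(\gamma)$ |
|---|---|---|---|
| MAP | MAP | $(\frac1\gamma-2)\ln\frac{p+2}2$ | $(\frac1\gamma+1)(\ln(p+2)+2)$ |
| NDCG | NDCG | $(\frac1\gamma-2)\frac{(1-o(1))\ln^2p}{\ln2}$ | $(\frac1\gamma+1)\frac{(1+o(1))\ln^2p}{\ln2}$ |
| MAP | MRR | $(\frac1\gamma-2)\frac p2$ | $(\frac1\gamma+1)\frac{p+1}2$ |

*Proof. Upper bounds.* Let $h=\lfloor p/2\rfloor$. For the first two rows, take $G_i=\{i,\dots,p\}$ when $i\le h$, and $G_i=\{i\}$ otherwise.

For MAP, the indices $i\le h$ contribute to $\kappa$ at most
$$\sum_{i\le h}\frac{p+b}{(i+b)(p-i+1)}\le\sum_{i\le h}\Big(\frac1{i+1}+\frac1{p-i+1}\Big)\le\ln\frac{(h+1)p}{p-h}\le\ln(p+2).$$
An index $i=j>h$ contributes $(p+b)/(j+b)\le2$.

For NDCG, put $u_i=D(i)-D(i+1)$. The function $-D'(r)=\ln2/((1+r)\ln^2(1+r))$ is decreasing and log-convex. So each $\ell_i$ is concave, and $D'(i+t)/D'(p+t)$ is nonincreasing in $t$. Integrating gives $\ell_i(b)/\ell_p(b)\le u_i/u_p$ for $b\ge1$. Therefore
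$$\kappa\le\frac1{u_p}\Big(\sum_{i\le h}\frac{u_i}{p-i+1}+u_{h+1}\Big).$$
Since $\sum_{i\ge1}u_i=1$ and $u_{h+1}=o(1/p)$, dominated convergence shows that the bracket is $(1+o(1))/p$. Also $u_p\sim\ln2/(p\ln^2p)$.

For the third row, take $G_1=\{1,\dots,p\}$. Then $\kappa=\sup_{b\ge1}(p+b)/(1+b)=(p+1)/2$.

*Lower bounds.* Put $\delta=\gamma/(1-\gamma)<1$. Draw $k\in\{\lfloor\delta p\rfloor,\lceil\delta p\rceil\}$ with mean $\delta p$. Give a uniformly random set of $k$ good documents score $\gamma$, and the other good documents score 1. Add one bad document of score $1-\gamma$.

All means equal $1-\gamma$, so the damage is $\Delta(1,\dots,1)$. This is at least $p^{-1}\ln\frac{p+2}2$ for MAP, equals $(1-D(p+1))/Z$ for NDCG, and equals $1/2$ for MRR.

In terms of the benchmark's $\ell_i$, the price is $\mathbb E\sum_{i>p-k}\ell_i(1)$. Every index in this sum exceeds $(1-\delta)p$, and $\delta/(1-\delta)=\gamma/(1-2\gamma)$. The price is thus at most
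$$\frac\gamma{1-2\gamma}\cdot\frac1p\ \text{ for MAP},\qquad \frac\gamma{1-2\gamma}\cdot\frac{(1+o(1))\ln2}{Z\ln^2p}\ \text{ for NDCG}.$$
Divide damage by price. □

Given $y$, these maps can be computed in linear time with prefix sums. For small $\gamma$ and large $p$, Theorem 3.5 shows that their factors are asymptotically optimal among linear rankers, unless P = NP. Theorem 3.9 shows that, under the Unique Games Conjecture, arbitrary scoring functions can improve them by at most a factor tending to two.

### 4.3 Comparison with the partial order map

Take $p=1$ and let $\ell_1$ be strictly increasing, as it is for unclipped MAP, NDCG and MRR. The partial order map $\phi_{\rm po}$ of [1, 3, 4] gives the slack
$$\xi(s)=\max_{A}\Big[\ell_1(|A|)-\frac2N\sum_{b\in A}(s_g-s_b)\Big],$$
where $A$ ranges over sets of bad documents.

**Fact 4.3.** *For $1\le M<N$ there is a data set in $\mathbb R^2$ with $\mathrm{OPT}\le M/N$ at every margin $\gamma<1$, on which the structured SVM with $\phi_{\rm po}$ loses at least a $1-M/N$ fraction of the queries at depth $M$, for every $C>0$.*

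*Proof.* Put each good document at the origin. The first query has weight $1-M/N$, with $N-M$ bad documents at $-e_1$ and $M$ at $-e_2$. The second has weight $M/N$, with all bad documents at $e_2$. The ranker $(1,1)$ shows that $\mathrm{OPT}\le M/N$.

Suppose $w_2\ge0$, and decrease $w_2$ by a small $t>0$. The first slack rises by at most $2tM/N$. The second falls by $2t$, because the full set is its unique maximizer. The regularizer rises by at most $t^2/2$. The total change is at most $t^2/2-2Ct(M/N)^2<0$. So the optimum has $w_2<0$, and the first query is lost. □

Thus the breakdown point of $\phi_{\rm po}$ tends to zero as lists grow, whereas $\gamma/(1+\gamma)$ is attainable.

## 5. CONCLUSION

For top-heavy criteria on long lists, feature map design has an optimal solution in the worst case. Unless P = NP, the resulting structured SVM loses nothing to any other efficient way of training a linear ranker. The best objective can be chosen from what is promised about the data, independently of the test criterion. Under the Unique Games Conjecture, nonlinear scoring has the same breakdown point, and at low noise it is worth at most about a doubling of the margin.

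We have not determined the full loss curve for nonlinear scoring functions when $p\ge2$. Graded relevance and rerankers that compare documents jointly are also left open.

## 6. REFERENCES

[1] S. Chakrabarti, R. Khanna, U. Sawant, and C. Bhattacharyya, "Structured learning for non-smooth ranking losses," in *SIGKDD*, 2008.

[2] I. Tsochantaridis, T. Joachims, T. Hofmann, and Y. Altun, "Large margin methods for structured and interdependent output variables," *JMLR*, vol. 6, 2005.

[3] T. Joachims, "A support vector method for multivariate performance measures," in *ICML*, 2005.

[4] Y. Yue, T. Finley, F. Radlinski, and T. Joachims, "A support vector method for optimizing average precision," in *SIGIR*, 2007.

[5] Q. V. Le and A. J. Smola, "Direct optimization of ranking measures," arXiv:0704.3359.

[6] C. J. C. Burges, R. Ragno, and Q. V. Le, "Learning to rank with nonsmooth cost functions," in *NIPS*, 2006.

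[7] P. Li, C. J. C. Burges, and Q. Wu, "McRank: Learning to rank using multiple classification and gradient boosting," in *NIPS*, 2007.

[8] N. Usunier, D. Buffoni, and P. Gallinari, "Ranking with ordered weighted pairwise classification," in *ICML*, 2009.

[9] S. Chaudhuri and A. Tewari, "Perceptron-like algorithms for online learning to rank," arXiv:1508.00842.

[10] P. Kar, H. Narasimhan, and P. Jain, "Surrogate functions for maximizing precision at the top," in *ICML*, 2015.

[11] S. Ben-David, D. Loker, N. Srebro, and K. Sridharan, "Minimizing the misclassification error rate using a surrogate convex loss," in *ICML*, 2012.

[12] I. Diakonikolas, D. M. Kane, and P. Manurangsi, "Nearly tight bounds for robust proper learning of halfspaces with a margin," in *NeurIPS*, 2019.

[13] P. Raghavendra, "Optimal algorithms and inapproximability results for every CSP?" in *STOC*, 2008.

[14] R. Manokaran, J. Naor, P. Raghavendra, and R. Schwartz, "SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling," in *STOC*, 2008.

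[15] O. Svensson, "Hardness of vertex deletion and project scheduling," *Theory of Computing*, vol. 9, 2013.

[16] N. Bansal and S. Khot, "Optimal long code test with one free bit," in *FOCS*, 2009.

[17] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," in *SODA*, 2012.

[18] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," arXiv:1412.4413.

[19] S. Khot, "On the power of unique 2-prover 1-round games," in *STOC*, 2002.

[20] OpenAI, "The Unique Games Theorem," preprint, September 2026, github.com/openai/math.

[21] E. Mossel, "Gaussian bounds for noise correlation of functions," *Geometric and Functional Analysis*, vol. 19, 2010.

[22] V. Guruswami, R. Manokaran, and P. Raghavendra, "Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph," in *FOCS*, 2008.
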